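# A Sharp Cube-Root Bound on the Number of Clusters That CS-GNN Needs to Identify a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

The Coarsening-based Subgraph GNN (CS-GNN) of Bar-Shalom, Eitan, Frasca and Maron partitions a graph into clusters and processes one subgraph per cluster. We ask how many clusters are needed to *identify* a graph, that is, to separate it from every non-isomorphic graph, however that graph is coarsened. For simple graphs without features, the worst-case answer is $(2n)^{1/3}+O(1)$.

An explicit $n$-node graph requires $\lceil(2n)^{1/3}\rceil-1$ clusters, even with learned-distance marking, unlimited depth and the entire equivariant basis. Conversely, for all sufficiently large $n$, every $n$-node graph is identified by a partition with four more clusters, using simple marking and constant depth. This partition can be found in expected polynomial time. It is not equivariant, which is unavoidable. For connected graphs of large maximum degree $d$, the worst-case answer at unrestricted depth is $\Theta(d^{1/3})$, independently of the number of nodes.

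## 1 Introduction

A Subgraph GNN runs message passing on a bag of marked copies of its input, so its cost grows with the size of the bag. Bar-Shalom et al. [1] turned this size into a free parameter. Their model, CS-GNN, partitions the nodes into $T$ clusters and marks one cluster in each copy. Their theoretical comparisons with other Subgraph GNNs, however, use large bags. The $n$ singletons recover GNN-SSWL+ [2], and the bag of all nodes and edges is strictly stronger.

This leaves open how much a few well-chosen clusters can achieve. It also leaves open whether stronger markings, or the equivariant layers that [1] derives but does not use, can reduce their number.

**Our approach.** We ask for a partition whose representation *identifies* the graph: no non-isomorphic graph receives that representation under any coarsening. This is what a network needs in order to evaluate arbitrary graph functions without trusting the procedure that supplied the clusters.

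The obstruction is simple. If two triangles meet the clusters in the same way, they can be rewired into a hexagon without changing any feature. Thus about $n/3$ triangles need distinct multisets of three clusters, which forces $T^3/6\gtrsim n/3$.

Our main work is to show that no graph is harder, up to an additive constant. A coarse random coloring leaves only symmetries of bounded size. Among these, only interchangeable triples are expensive to break, and such triples never overlap. Finally, CS-GNN has no names for its clusters, so we encode the names in the cluster sizes.

**Contributions.** We prove: (1) lower and upper bounds on the worst-case number of clusters that differ by four for large $n$; (2) a $\Theta(d^{1/3})$ bound for connected graphs of large maximum degree $d$; and (3) bounds for other kinds of bags. Overlapping super-nodes reduce the answer to $\frac13\log_2 n+O(1)$, connected clusters require $\Omega(n)$, and equivariant partitions can fail at every size.

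## 2 Related work

**Subgraph GNNs.** Node-based Subgraph GNNs are bounded by 3-WL [3], and GNN-SSWL+ is maximal among the architectures classified in [2]. Marking all $k$-tuples gives a strict hierarchy, at the price of $n^k$ subgraphs [4]. These results concern equivariant bags. Our partitions break symmetry, as randomly initialized clustering does.

**Node colors.** The closest universality result is for CLIP [5], which takes a maximum over colorings and uses $n$ colors on a featureless graph. Random node initialization [6] also relies on giving nodes distinct labels. Arvind et al. [7] study the complexity of individualizing few nodes so that color refinement identifies a graph. The distinguishing number [8] counts the colors needed to destroy all automorphisms. Both quantities can be linear in $n$. We know of no earlier sublinear bound, valid for all graphs, on the number of colors needed for identification.

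**Color refinement.** The graphs identified by color refinement were characterized in [9, 10], and we take the *flip* of a graph from [9]. Our first step is a randomized relative of Zemlyachenko's valence reduction (see [7]). Its analysis resembles Schweitzer's search for automorphisms of small support [11]. The comparison of two triangles with a hexagon is folklore, and Lemma 4.9 adapts the usual exchange argument for hypergraph degree sequences.

## 3 Preliminaries

**Notation.** Graphs are finite and simple and have no features. We write $N(v)$ and $N[v]$ for open and closed neighborhoods, and set
$$\theta_n=\lceil(2n)^{1/3}\rceil,\qquad D(u,v)=N(u)\setminus N[v],\qquad \Delta(u,v)=D(u,v)\cup D(v,u).$$

**CS-GNN** [1, Appendices A and C]. A *bag* $\mathcal P$ is a nonempty family of nonempty node sets, called super-nodes. When it is a partition, we call them clusters. Two super-nodes are adjacent if an edge joins them.

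The model keeps a feature $\mathcal X(S,v)$ for each $S\in\mathcal P$ and $v\in V$. It is initialized by one of four markings: the indicator of $v\in S$ (*simple marking*), that indicator together with $|S|$, the distance from $v$ to $S$, or a learned function of the multiset of distances from $v$ to the nodes of $S$.

A layer updates $\mathcal X(S,v)$ by an arbitrary continuous function of its current value and of aggregations of four multisets:

1. $\mathcal X(S,v')$ over $v'\in N(v)$;
2. $\mathcal X(S',v)$ over $S'$ adjacent to $S$;
3. $\mathcal X(S',v)$ over $S'\ni v$;
4. $\mathcal X(S,v')$ over $v'\in S$.

In the last two, the message from $(S',v')$ is tagged with the orbit of $(S,v,S',v')$ under all node permutations. The output is $\mathrm{MLP}_2(\sum_S\mathrm{MLP}_1(\sum_v\mathcal X(S,v)))$.

The *full-basis* model also receives tagged messages from all pairs $(S',v')$, so it contains every equivariant linear layer of [1]. As in the theory of [1], widths are unrestricted.

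**Definition 3.1 (Identification).** A bag $\mathcal P$ *identifies* an $n$-node graph $G$, for a given class of networks, if the following holds. For every $n$-node graph $H\not\cong G$ and every bag $\mathcal Q$ on $H$, some network in the class separates $(G,\mathcal P)$ from $(H,\mathcal Q)$.

**Color refinement.** A round of color refinement appends to each node's color the multiset of its neighbors' colors. A partition is *equitable* if nodes in the same class have equally many neighbors in every class. Refinement from a coloring $b$ stabilizes at the coarsest equitable partition refining $b$. We call its classes *types*.

## 4 Identifying graphs with few clusters

**Overview.** We first state the main results. Section 4.1 gives the hard example, Section 4.2 develops the coarsening, and Section 4.3 treats other kinds of bags. All proofs are in the appendix.

**Theorem 4.1 (Number of clusters).**

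1. For $n\ge109$, some connected $n$-node graph $G_n$ is not identified by any partition with fewer than $\theta_n-1$ clusters. This holds for the full-basis model, at any depth and with any of the four markings.
2. For all sufficiently large $n$, every $n$-node graph has a partition into $\theta_n+3$ clusters that identifies it for 84-layer CS-GNNs with simple marking. Such a partition can be computed in expected polynomial time.

The upper bound uses only cluster sizes and message passing along the original edges. In the worst case, therefore, the coarse edges, the distance markings and the full basis together save at most four clusters.

**Theorem 4.2 (Bounded degree).** For all sufficiently large $d$, every connected graph with at least $d$ nodes and maximum degree at most $d$ is identified by a partition into at most $11d^{1/3}$ clusters. The marking is simple, and the depth may grow with the graph.

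The graph $G_{d+1}$ shows that the order $d^{1/3}$ is optimal.

**Corollary 4.3 (Zero-error universality).** Let $n$ be sufficiently large, and let $g$ be an isomorphism-invariant real function on $n$-node graphs. There is an 84-layer CS-GNN that, on every input $(G,\mathcal P)$, either outputs $g(G)$ or abstains. It never abstains on the partitions constructed for Theorem 4.1(2).

In contrast, a full-basis CS-GNN that never reports a wrong triangle count must abstain on every partition of $G_n$ with fewer than $\theta_n-1$ clusters.

### 4.1 The hard example

Let $m=\lfloor(n-1)/3\rfloor$. The graph $G_n$ consists of $m$ disjoint triangles and $n-3m\in\{1,2,3\}$ *apex* nodes, each adjacent to all other nodes.

**Lemma 4.4 (Undetectable rewiring).** Let $\mathcal P$ be a bag on $G_n$. Suppose two of the $m$ triangles can be written $x_1x_2x_3$ and $y_1y_2y_3$ so that, for each $i$, the nodes $x_i,y_i$ belong to the same super-nodes. Then there is a graph $H$ on the same nodes, with two fewer triangles, such that no full-basis CS-GNN separates $(G_n,\mathcal P)$ from $(H,\mathcal P)$.

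### 4.2 Construction of the coarsening

We choose a coarse coloring $b$ and refine it to a coloring $c$, whose classes are the clusters. Throughout, $\ell\ge2$ is a constant.

**Localizing the symmetries.** Call $b$ *$\ell$-tame* if any two nodes of the same type share a class in some equitable partition that refines $b$ and has fewer than $2\ell$ nodes in non-singleton classes.

**Lemma 4.5 (Random colorings are tame).** Color the nodes of an $n$-node graph independently, with each color having probability at most $2n^{-1/13}$. With probability $1-O(n^{-1/13})$, the coloring is $27$-tame and its refinement is stable after $27$ rounds.

For every two types, possibly equal, complement the node pairs between them if more than half of those pairs are edges. The resulting graph $F$ is the *flip* of $G$. A component of $F$ is *large* if it has more than $2\ell$ nodes, and *medium* if it has between $4$ and $2\ell$ nodes.

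**Lemma 4.6 (Large components have small types).** If $b$ is $\ell$-tame, every type that meets a large component lies inside it and has at most $(8\ell)^{4\ell}$ nodes.

**Coding the components.** Sort the medium components and the triangle components of $F$ into *groups* according to their multisets of types. Give the colors $i$ of $b$ disjoint palettes $I_i$. A coloring $c$ with $c(v)\in I_{b(v)}$ is *valid* if:

- **(V1)** it is injective on every medium component and on every type that meets a large component;
- **(V2)** distinct members of a group have distinct multisets of colors.

**Proposition 4.7 (Valid colorings identify).** Suppose refinement from $b$ is stable after $h$ rounds, and $c$ is valid. Then the color histogram after $h+2\ell+1$ rounds of refinement from $c$ determines $(G,c)$ up to isomorphism among all colored graphs. If the classes of $c$ also have distinct sizes, they identify $G$ for CS-GNNs with $h+2\ell+3$ layers and simple marking.

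Medium components have at least four nodes on which to write a code, so they are cheap. Triangles determine the constant in Theorem 4.1. To count them accurately, we need a description that does not depend on the random coloring $b$.

Call disjoint triples $A,B$ *exchangeable* if some automorphism $\sigma$ of $G$ swaps them, fixes all other nodes, and satisfies
$$\Delta(x,\sigma x)=(A\cup B)\setminus\{x,\sigma x\}\qquad\text{for all }x\in A.$$
A *cell* is a triple that is exchangeable with at least seven pairwise disjoint triples.

**Lemma 4.8 (Cells).** Distinct cells are disjoint. For every $b$, each triangle in a group with at least eight members is a cell.

**Naming the clusters.** The last lemma lets us adjust cluster sizes without losing validity.

**Lemma 4.9 (Transfer).** Let $b$ be $\ell$-tame and $c$ valid. Suppose $a,a'$ lie in one palette and $a$ is used more often than $a'$. Then some node of color $a$ can be recolored $a'$ so that the coloring stays valid.

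### 4.3 Other coarsening functions

**Proposition 4.10.** The lower bounds below hold for the full-basis model with any of the four markings. The upper bound holds for 84 layers and simple marking.

1. If super-nodes may be arbitrary sets, then for large $n$ the worst-case bag size needed for identification lies between $\lceil\log_2(\theta_n-1)\rceil$ and $\lceil\log_2(\theta_n+3)\rceil$.
2. Identifying $G_n$ requires $n/3-O(1)$ super-nodes if they are singletons, or if they form a partition into connected clusters.
3. No equivariant coarsening function that returns a partition identifies the $4\times4$ rook's graph.

## 5 Conclusions

In the worst case, CS-GNN needs $(2n)^{1/3}+O(1)$ clusters to identify a graph, and triangles joined to a few apex nodes are extremal up to four clusters. The exact value within this window remains open, as does the leading constant in Theorem 4.2.

**Limitations.** The thresholds on $n$ and $d$ in the upper bounds are very large, and we make no claim about width or learnability. The lower bound concerns Definition 3.1. It does not exclude smaller bags for a network that must be correct only on the outputs of one trusted coarsening procedure. It also does not cover additional structural encodings.

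## Appendix: Proofs

Appendix A proves the lower bound, and Appendix B proves the statements of Section 4.2. Appendices C and D prove the two upper bounds. Appendix E derives the consequences.

### A. The lower bound

**Proof of Lemma 4.4.** Obtain $H$ by replacing the edges $x_1x_2,y_1y_2$ with $x_1y_2,y_1x_2$. The two triangles become a hexagon. The number of triangles containing an apex is unchanged.

The permutation $\sigma=(x_1\,y_1)(x_2\,y_2)(x_3\,y_3)$ is an automorphism of $G_n$ that fixes every super-node. The neighborhood of a node in $H$ arises from its neighborhood in $G_n$ by replacing at most one node with its $\sigma$-image. Hence the coarse graphs agree, as do all the numbers $|N(v)\cap S|$. Both graphs have diameter two, so the multisets of distances from $v$ to $S$ agree too. All four markings therefore coincide.

Suppose the features of the two graphs coincide at some layer. By equivariance, $\mathcal X(S,\sigma v)=\mathcal X(S,v)$, so aggregation 1 receives the same multiset in both graphs. All other aggregations, including the full basis, depend only on the features, the bag and the coarse graph. The features thus coincide at the next layer. By induction, the outputs are equal. ∎

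**Proof of Theorem 4.1(1).** Put $T=\theta_n-2$. For $n\ge109$ we have $T+1\ge6$ and $(T+1)^3<2n$. Therefore
$$6\binom{T+2}{3}=(T+1)^3-(T+1)<2n-6\le 6m.$$
With at most $T$ clusters, two triangles have the same multiset of clusters, and Lemma 4.4 applies. ∎

### B. Proofs for Section 4.2

Let $u,v$ share a class of some partition. Cancel their common neighbors, and cancel $u$ against $v$ if they are adjacent. This gives:

> $(*)$ The nodes $u,v$ have equally many neighbors in every class if and only if there is a class-preserving bijection $D(u,v)\to D(v,u)$.

A pair $\{u,v\}$ is *close* if $|\Delta(u,v)|\le2\ell$. Another pair *crosses* it if that pair has one node in $D(u,v)$ and one in $D(v,u)$. Crossing is symmetric, and a close pair crosses at most $\ell^2$ pairs.

A *chain* is a sequence of $\ell$ distinct close pairs that form a forest when viewed as edges, such that each pair after the first crosses an earlier one. It is *monochromatic* if $b$ is constant on each of its pairs.

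**Proof of Lemma 4.5.** Put $\ell=27$ and $p=2n^{-1/13}$. Write $\equiv_t$ for equality of colors after $t$ rounds.

*Step 1: excluding two events.* Suppose $\{u,v\}$ is not close, say $|D(u,v)|>\ell$. Choose $\ell$ nodes of $D(u,v)$ and condition on all other colors. By $(*)$, the event $u\equiv_1v$ prescribes the color multiset of the chosen nodes. Thus
$$\Pr[u\equiv_1v]\le\ell!\,p^\ell.\tag{1}$$

There are $O(n^2)$ chains. Each is monochromatic with probability at most $p^\ell$, since it is a forest with $\ell$ edges. As $n^2p^\ell=O(n^{-1/13})$, we may assume that all $\equiv_1$-equivalent pairs are close and that no chain is monochromatic.

*Step 2: growing a forest.* Let $u\equiv_\ell v$ be distinct, and put $e_1=\{u,v\}$. Suppose we have a forest $e_1,\dots,e_i$ on $V$, with $i<\ell$, whose pairs are all $\equiv_{\ell+1-i}$-equivalent. For each of its pairs $\{x,y\}$, use $(*)$ to choose a bijection $D(x,y)\to D(y,x)$ preserving $\equiv_{\ell-i}$. If some matched pair joins two different trees, add it as $e_{i+1}$.

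Reaching $\ell$ pairs would produce a monochromatic chain, so the process stops earlier. At that point, $(*)$ shows that the partition into trees, including isolated nodes, is equitable. It refines $b$, joins $u$ with $v$, and has fewer than $2\ell$ nodes in non-singleton classes. In particular $u,v$ have the same type. This proves both assertions. ∎

We record three immediate properties of the flip.

- A partition refining the types is equitable for $G$ if and only if it is equitable for $F$.
- For $u,v$ of the same type, $\Delta(u,v)$ is the same in $G$ and $F$.
- For every type $X$, each node $y$ is adjacent in $F$ to at most half of $X\setminus\{y\}$.

**Proof of Lemma 4.6.** Let $u,v$ have the same type, and let $\mathcal R$ be an equitable partition witnessing tameness for them. It refines the types. A node in a singleton class of $\mathcal R$ is adjacent to both or neither of $u,v$, so $|\Delta(u,v)|<2\ell$.

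We first bound the degrees of $F$. Let $X$ be the type of $u$. Each $F$-neighbor $y$ of $u$ belongs to $\Delta(u,v')$ for at least $|X\setminus\{y\}|/2\ge|X|/4$ nodes $v'\in X$. Double counting gives $\deg_F(u)\le8\ell$.

Now suppose $u$ lies in a large component. Some path in $F$ of length less than $2\ell$ leads from $u$ to a singleton class $\{x\}$ of $\mathcal R$. By equitability, there is a walk from $v$ through the same sequence of classes, and it also ends at $x$. So every node of $X$ is at $F$-distance less than $4\ell$ from $u$. The degree bound finishes the proof. ∎

**Proof of Proposition 4.7.** Let $\chi_t$ be the refinement of $c$ in $G$ after $t$ rounds. Let the *label* $\lambda(v)$ consist of the type of $v$ and $c(v)$. The proof has three steps.

*Step 1: refinement finds the orbits.* Since $c$ determines $b$, the coloring $\chi_h$ refines $\lambda$. For a class $Z$ inside a type, the number of $F$-neighbors of $v$ in $Z$ is either $|N_G(v)\cap Z|$ or $|Z\setminus\{v\}|-|N_G(v)\cap Z|$. Which case applies depends only on the two types. Hence $\chi_{h+j}$ refines the result of $j$ rounds on $(F,\lambda)$.

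Suppose $\chi_{h+2\ell}(u)=\chi_{h+2\ell}(v)$. If either node lies in a large component, (V1) gives $u=v$. Otherwise both components have at most $2\ell$ nodes. The same label sequences occur along walks of length at most $2\ell$ from $u$ and from $v$, so the components carry the same set of labels.

If one component is medium, it carries at least four colors, so both are medium. By (V1), they have the same multisets of types and of colors. By (V2) they coincide, and then $u=v$.

In the remaining case, each component is a node, an edge, a three-node path or a triangle. Labels determine $F$-degrees, so two rounds determine the rooted labeled component. An automorphism of $(F,\lambda)$ then maps $u$ to $v$.

Conversely, automorphisms of $(F,\lambda)$ are automorphisms of $(G,c)$. So the classes of $\chi_{h+2\ell}$ are exactly the orbits of $\operatorname{Aut}(F,\lambda)$.

*Step 2: reconstruction.* Let a colored graph $H$ have the same histogram as $(G,c)$ after $h+2\ell+1$ rounds. Identify the two node sets by a bijection preserving these colors. Every node then has equally many neighbors in each orbit in $G$ and in $H$. Apply to $H$ the complementations that produced $F$, and call the result $F'$. The same equality of counts holds for $F$ and $F'$.

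Let $U$ be the union of all components of $(F,\lambda)$ isomorphic to a given one. It is a union of orbits, and no edge leaves it in $F$. Hence no edge leaves it in $F'$. There are three cases.

- The component is medium or large. All orbits in $U$ are singletons, so $F'[U]=F[U]$.
- The component is a triangle. By (V2), $|U|=3$. All three degrees are two, so $F'[U]=F[U]$.
- The component is a node, an edge or a three-node path. The neighbor counts force $F'[U]$ to consist of equally many copies of the same labeled graph. For paths, each center has two leaf neighbors with prescribed labels, and each leaf has exactly one neighbor, which is a center.

Thus $(F',\lambda)\cong(F,\lambda)$. This isomorphism preserves types and colors, so undoing the complementations gives $H\cong(G,c)$.

*Step 3: simulation.* On any $n$-node input, one layer computes $|S|$ by aggregation 4. A second layer uses aggregation 3 to give each $(S,v)$ the multiset of sizes of the super-nodes containing $v$. For a partition with distinct class sizes, this is $c$ up to renaming.

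Each further layer performs one refinement round by aggregation 1. Only finitely many inputs occur, so all encodings can be chosen injective. With one-hot final features, pooling returns the histogram multiplied by the bag size. This determines the histogram, whose entries sum to $n$. ∎

**Proof of Lemma 4.8.** Suppose distinct cells $A,A'$ share a node $u$, and choose $x\in A\setminus A'$. Among the seven partners of $A'$, choose $B'$ disjoint from $A$. Among the seven partners of $A$, choose $B$ disjoint from $A'\cup B'$. Let $\sigma'$ and $\sigma$ be the corresponding automorphisms.

The automorphism $\sigma'$ fixes $x$ and $\sigma x$, so it preserves $\Delta(x,\sigma x)$. This set contains $u$ and lies in $A\cup B$. But $\sigma'u\in B'$, which is disjoint from $A\cup B$. This is a contradiction.

For the second assertion, take two triangles in one group and swap them by a type-preserving involution. This is an automorphism of $F$, hence of $G$. The condition on $\Delta$ holds in $F$, hence in $G$. So any two members of the group are exchangeable. ∎

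**Proof of Lemma 4.9.** For this proof, also regard each type in a large component as a group with one member. Do the same for each node not yet covered. By Lemma 4.6, the members of all groups now partition $V$.

Some group uses $a$ more often than $a'$. Its members have equal size. Sort them by their multisets of colors other than $a,a'$. One of the resulting subfamilies still uses $a$ more often than $a'$.

Every member of this subfamily has the same number $r$ of nodes colored $a$ or $a'$. By (V2), their numbers of nodes colored $a$ are distinct. These numbers form a set $J\subseteq\{0,\dots,r\}$ with mean greater than $r/2$. Such a set is not an initial segment, so it contains some $j\ge1$ with $j-1\notin J$. Recolor one $a$-node in the corresponding member. This preserves (V2).

If (V1) applies to this group, then $r\le2$. The case $r=2$ would force $J=\{1\}$, whose mean is too small. So $r=1$, the member has no node colored $a'$, and (V1) is preserved. ∎

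### C. Proof of Theorem 4.1(2)

Set $T=\theta_n+3$, $K=\lceil n^{1/13}\rceil$, $\ell=27$ and $\mu=\lfloor n/T\rfloor=T^2/2+O(T)$. All estimates are uniform in the graph. We use the Chernoff and Hoeffding inequalities [12].

*Step 1: the coarse coloring.* Put $t_i=\lfloor iT/K\rfloor$ and $I_i=\{t_{i-1}+1,\dots,t_i\}$ for $1\le i\le K$. Call $t_1,\dots,t_K$ *reserve* colors and the others *ordinary*. Give ordinary colors weight $1$ and reserve colors weight $1-\gamma$, where $\gamma=5/(2K)$. The total weight is $W=T-5/2\ge(2n)^{1/3}+1/2$, so
$$W^3\ge2n(1+1/T).\tag{2}$$

Choose the values $b(v)$ independently, with
$$\Pr[b(v)=i]=\frac{|I_i|-\gamma}{W}=\frac1K+\frac{|I_i|-T/K}{W}=\frac{|I_i|}{T}+O(T^{-2}).$$
These probabilities lie between $1/(2K)$ and $2/K$. With probability $1-o(1)$, the conclusion of Lemma 4.5 holds and, for all $i$,
$$n_i:=|b^{-1}(i)|=\mu|I_i|+O(\sqrt n\log n).\tag{3}$$

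*Step 2: a codebook for the cells.* Include each multiset of three colors in a codebook, independently, with probability equal to the product of its three weights. The *shape* of a codeword is its multiset of palette indices. The shape of a cell is its multiset of $b$-values.

Let $q_\beta\ge(2K)^{-3}$ be the probability that three independent $b$-values have shape $\beta$, and put $\nu_\beta=nq_\beta/3$. Cells do not depend on $b$, and they are disjoint by Lemma 4.8. So the number of cells of shape $\beta$ is binomial, with mean at most $\nu_\beta$.

A multiset has at most six orderings. By (2), the expected number of codewords of shape $\beta$ is therefore at least
$$W^3q_\beta/6\ge(1+1/T)\nu_\beta.$$
Compare both counts with $(1+1/(2T))\nu_\beta$. The probability that either falls on the wrong side is at most
$$\exp(-\Omega(\nu_\beta/T^2))=\exp(-\Omega(n^{4/39})).$$
There are at most $K^3$ shapes. With probability $1-o(1)$, every shape thus has at least as many codewords as cells.

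Counting multiplicity, a given color occurs $(T+1)(T+2)/2$ times among all multisets of three colors. With probability $1-o(1)$, each reserve color therefore occurs in the codebook at most
$$(1-\gamma)\frac{(T+1)(T+2)}2+T\log n=\mu-\Big(\frac54+o(1)\Big)\frac{T^2}{K}\tag{4}$$
times. Fix an outcome with all these properties.

*Step 3: a valid coloring.* Triangles in groups of at least eight members are cells. Assign them distinct codewords of the right shapes.

Color everything else greedily with ordinary colors, of which each palette has at least $T/K-2$. A medium component has
$$\Omega((T/K)^4)=\Omega(n^{40/39})>n$$
possible color sets with no repeated color, so an unused one is always available. The remaining triangle groups have at most seven members. Types in large components have bounded size by Lemma 4.6. We obtain a valid coloring in which (4) bounds the use of each reserve color.

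*Step 4: distinct sizes.* Give each ordinary color $a$ the target size $s_a=\mu+a$. Give each reserve color the remainder of its palette. By (3),
$$s_{t_i}:=n_i-\sum_{t_{i-1}<a<t_i}(\mu+a)=\mu-\Big(i-\frac12\Big)\frac{T^2}{K^2}+O(\sqrt n\log n).$$
Since $T^2/K^2=\Theta(n^{20/39})$ dominates the error, the reserve targets are distinct and smaller than $\mu$. They are also at least $\mu-T^2/K>0$. Hence all $T$ targets are positive and distinct.

Within each palette, use Lemma 4.9 to balance the ordinary colors until their sizes differ by at most one. Each transfer between sizes differing by at least two lowers the sum of squared sizes, so this takes at most $n^2$ transfers.

A palette has at most $T/K$ ordinary colors. By (3) and (4), each now has size at least $\mu+(5/4-o(1))T$, which exceeds its target.

While an ordinary color $a\in I_i$ exceeds its target, transfer one node from $a$ to $t_i$. Lemma 4.9 applies, because all ordinary colors remain at or above their targets, so the size of $t_i$ is below $s_{t_i}<\mu$. The process ends with every color at its target.

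Proposition 4.7 now gives identification with $27+54+3=84$ layers.

Each attempt takes polynomial time and succeeds with probability $1-o(1)$. Stability after 27 rounds, validity and distinctness of the sizes can all be checked in polynomial time. Restarting on failure gives an algorithm that is always correct and runs in expected polynomial time. ∎

### D. Proof of Theorem 4.2

Set $K=\lceil d^{1/13}\rceil$ and $\ell=66$. Give one node $\rho$ its own $b$-color, and color the others independently and uniformly from $\{1,\dots,K\}$.

We use the symmetric local lemma [12]. If each of finitely many events has probability at most $p$ and is mutually independent of all but at most $r$ others, and $ep(r+1)\le1$, then some outcome avoids them all.

*Step 1: relevant pairs.* Call a pair *relevant* if it ends a sequence $e_1,\dots,e_k$ with $k\le\ell$ such that the nodes of $e_1$ have a common neighbor, consecutive pairs cross, and $e_1,\dots,e_{k-1}$ are close.

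Let $R_k$ be the maximum, over nodes $x$, of the number of close pairs containing $x$ that end such a sequence of length at most $k$. At most $d^2$ pairs containing $x$ have a common neighbor. If a close pair containing $x$ has none, then $\deg(x)\le2\ell+1$, and its predecessor contains a neighbor of $x$. Thus
$$R_k\le d^2+(2\ell+1)\ell^2R_{k-1},$$
which gives $R_\ell=O(d^2)$. Each node therefore lies in at most $d^2+d\ell^2R_\ell=O(d^3)$ relevant pairs.

*Step 2: the local lemma.* Fix a set $Y$ of $d-1$ nodes other than $\rho$. Consider the following bad events.

- A given relevant pair that is not close has equal colors after one round.
- A given chain of relevant pairs is monochromatic.
- For a given node $z$ and shape over $\{1,\dots,K\}$, more than $12d/K^3$ cells of that shape contain a neighbor of $z$.
- A given color in $\{1,\dots,K\}$ occurs fewer than $d/(2K)$ times on $Y$.

Each event has probability $O(K^{-\ell})$. For the first kind, use (1), choosing the $\ell$ nodes to avoid $\rho$. For the second, use that a chain is a forest. For the last two, use the Chernoff bound. In the third kind, at most $d$ disjoint cells are involved, and each has the given shape with probability at most $6/K^3$.

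Each event depends on $O(d)$ node colors. By Step 1, a node affects $O(d^4)$ events of the first kind. It affects $O(d^3)$ events of the second kind, since a close pair lies in $O(1)$ chains. It affects $O(dK^3)$ other events. The dependency degree is therefore $O(d^5)$. Since $K^{-66}=o(d^{-5})$, some $b$ avoids all bad events.

*Step 3: tameness.* Nodes of one type have the same distance from $\rho$. Let $u,v$ be distinct nodes of one type. If they have no common neighbor, choose a neighbor $u'$ of $u$ nearer to $\rho$, and a neighbor $v'$ of $v$ with the type of $u'$. Then $\{u',v'\}$ crosses $\{u,v\}$. Repeat until the current pair has a common neighbor, which happens at distance one from $\rho$ at the latest.

Read this sequence of disjoint pairs backwards. By induction, every pair in its first $\ell$ positions is relevant, and hence close. The sequence must have fewer than $\ell$ pairs, since otherwise it would contain a monochromatic chain of relevant pairs. So every pair of nodes of the same type is relevant and close.

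Now run Step 2 of the proof of Lemma 4.5 with type-preserving bijections. It shows that $b$ is $\ell$-tame.

*Step 4: the clusters.* Let $C$ be a member of a group. The node $\rho$ is isolated in $F$, so $C\ne V$. By connectivity, some edge $xz$ of $G$ has $x\in C$ and $z\notin C$. The types of $x$ and $z$ were therefore complemented. It follows that every member of the group not containing $z$ contains a $G$-neighbor of $z$.

Thus every group has at most $d+1$ members. By Lemma 4.8, a triangle group has at most $\max(7,12d/K^3+1)$ members.

Use palettes of size $M=\lceil5d^{1/3}/K\rceil$, and one extra color for $\rho$. A triangle has at least $\binom M3\ge20d/K^3$ possible color multisets. A medium component has $\Omega(M^4)=\Omega(d^{40/39})$ possible color sets with no repeated color. Together with Lemma 4.6, this gives a valid coloring greedily.

Balance each palette by Lemma 4.9. Every class other than $\{\rho\}$ then has at least $d/(2KM)-1=\Omega(d^{2/3})$ nodes. Split these classes in turn into two parts each, so that all resulting sizes are distinct and greater than one. This is possible because only $O(KM)=O(d^{1/3})$ split sizes are forbidden at each turn.

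Splitting colors preserves validity. There are $2KM+1\le11d^{1/3}$ clusters, and Proposition 4.7 applies. ∎

### E. Consequences

**Proof of Corollary 4.3.** The histogram network in the proof of Proposition 4.7 depends only on $n$ and the depth. Call a pooled value *safe* if all $n$-node inputs that produce it have isomorphic graphs. There are finitely many values, so the final MLP can return $g$ on safe values and an abstention value on the others. The partitions of Appendix C produce safe values. The second assertion follows from Lemma 4.4 and the count in Appendix A. ∎

**Proof of Proposition 4.10.** (1) A bag of size $B$ gives at most $2^B$ membership patterns. If $2^B\le\theta_n-2$, the count in Appendix A and Lemma 4.4 apply.

For the upper bound, number the $T=\theta_n+3$ clusters of Appendix C from $0$ to $T-1$ in decreasing order of size. For $0\le j<\lceil\log_2T\rceil$, let $S_j$ be the union of the clusters whose number has bit $j$ set.

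Give unused numbers size zero. For $j<j'$, moving a set bit from position $j$ to an unset position $j'$ increases the number, so it does not increase the size. The size strictly decreases when $2^j$ becomes $2^{j'}$. Hence $|S_j|>|S_{j'}|$. The sizes of the super-nodes containing a node thus determine its cluster, and Step 3 of Proposition 4.7 applies.

(2) Fewer than $m-1$ singletons leave two triangles unmarked, so Lemma 4.4 applies. For connected clusters, at most three contain an apex, and every other cluster lies inside one triangle. With fewer than $m-10$ clusters, more than $\binom53=10$ triangles are covered by apex clusters. Two of these have the same multiset of clusters, and Lemma 4.4 applies again.

(3) An equivariant coarsening returns a partition invariant under automorphisms. The automorphism group of the $4\times4$ rook's graph is primitive, so this partition is $\{V\}$ or consists of singletons. Give the Shrikhande graph the same kind of partition. The two graphs are non-isomorphic and strongly regular with parameters $(16,6,2,2)$.

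In the first case, the features at each layer are constant. In the second, $\mathcal X(\{u\},v)$ depends only on whether $u,v$ are equal, adjacent or non-adjacent. In both cases, induction on the layers shows that the common parameters determine all these values. The outputs therefore agree. ∎
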